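\documentclass[a4paper,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\dbl}{\mathrm{db}}
\newcommand{\diff}{\,\mathrm{d}}

\begin{document}

\title{On the optimal block shape for the sliding block maxima method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best and the worst block shapes for the sliding block maxima
method on random fields. Among convex blocks of a given volume, simplices
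minimize and ellipsoids maximize the asymptotic variance, whichever function of
the maxima is averaged. Among centrally symmetric convex blocks in the plane,
parallelograms are best. The last statement is derived from a sharp inequality
for the covariogram that contains Mahler's planar inequality as a limiting case.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The sliding block maxima method averages a function of the maximum over all
translates of a block. For a random field on $\Z^d$, a block has a shape as well
as a size. We take it to consist of the lattice points in $rK$, where $r$ is
large and $K\subset\R^d$ is a convex body (a compact convex set with interior
points) of volume $|K|=1$. The overlap of $K$ with its translates is measured by
the covariogram
\[
g_K(t)=|K\cap(K+t)| \qquad (t\in\R^d).
\]
The maximum over the common part of two blocks enters both block maxima, and so
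acts as the common shock in the model of \citet{MO67}. Under short range
dependence, the two standardized maxima converge to a pair
$(Y_{1,\theta},Y_{2,\theta})$ with generalized extreme value margins $G$ and with
the Marshall Olkin copula
\begin{equation}\label{eq:mo}
C_\theta(u,v)=(uv)^{1-\theta}(u\wedge v)^{\theta}, \qquad \theta=g_K(t).
\end{equation}
The average of a function $h$ of the maxima then has asymptotic variance
\begin{equation}\label{eq:var}
\sigma_K^2(h)=\int_{\R^d}c_h(g_K(t))\diff t,
\qquad c_h(\theta)=\Cov\big(h(Y_{1,\theta}),h(Y_{2,\theta})\big);
\end{equation}
see Proposition~\ref{prop:clt}. Its counterpart for disjoint blocks of the same
volume is $\sigma^2_\dbl(h)=c_h(1)$.

For time series, where $K$ is an interval, it is known that
$\sigma_K^2(h)\le\sigma^2_\dbl(h)$; see \citet{BS18} for the Fr\'echet likelihood
and \citet{ZVB21} for the general inequality. \citet{BS24} explain the inequality
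by proving that $C_\theta$ has maximal correlation $\theta$, so that
$c_h(\theta)\le\theta c_h(1)$. Related bounds for other functions of overlapping
samples are given by \citet{Yu08} and \citet{CC24}. The argument works in every
dimension, but it cannot tell shapes apart, because $\int g_K=1$ for all $K$.
This raises a question that seems not to have been considered: which shape is
best?

One might expect the answer to depend on $h$. Our main result is that it does not.
For all square-integrable $h$,
\begin{equation}\label{eq:main1}
\sigma^2_{\mathrm{simplex}}(h)\le\sigma_K^2(h)\le\sigma^2_{\mathrm{ball}}(h),
\end{equation}
and, if $K$ is planar and centrally symmetric,
\begin{equation}\label{eq:main2}
\sigma^2_{\mathrm{square}}(h)\le\sigma_K^2(h).
\end{equation}
We also find the cases of equality and, for every $K$, the largest possible loss
against the simplex. In particular, rectangles are optimal among symmetric convex
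blocks in the plane, but triangles are strictly better for every non-constant $h$.

The geometric part of the proof is given in Section~\ref{sec:geo}. For
\eqref{eq:main1} it consists of known arguments, for which we refer to
\citet{RS57}, \citet{Ki86} and \citet{AJV13}. The inequality behind
\eqref{eq:main2} appears to be new. It strengthens the inequality of \citet{Ma39}
for the area of a planar body and its polar, and we prove it by counting the
crossings of two random closed curves. This was suggested by the proof of
Mahler's inequality for zonoids in \citet{Re85}, which counts vertices of random
symmetric polytopes. Our way of counting crossings up to a given level is modelled
on the lower bound for $(\le k)$-sets in \citet{LVWW04}. The statistical results
are derived in Section~\ref{sec:stat}.

\section{The covariogram of a convex block}
\label{sec:geo}

From now on, $d\ge2$ and all bodies denoted by $K$ have volume one. Let $S$, $W$
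and $B$ be a simplex, a cube and a centred Euclidean ball, each of volume one. The
function $g_K$ is continuous, takes values in $[0,1]$, vanishes outside $K-K$ and
integrates to one. For $a\in[0,1]$, put
\[
V_K(a)=|\{g_K>a\}|,\qquad
H_K(a)=\int_{\R^d}(g_K(t)-a)_+\diff t=\int_a^1V_K(b)\diff b.
\]
Neither function changes when a volume preserving affine map is applied to $K$.

\begin{theorem}\label{theo:geo}
Let $K\subset\R^d$ be a convex body of volume one, and let $a\in(0,1)$.
\begin{enumerate}
\item[(a)] We have $H_S(a)\le H_K(a)\le H_B(a)$.
\item[(b)] If $d=2$ and $K$ is centrally symmetric, then
\[
H_K(a)\ge H_W(a)=1-4a+3a^2-2a^2\log a.
\]
\end{enumerate}
The three inequalities are equalities for all $a$ if and only if $K$ is a
simplex, an ellipsoid or a parallelogram, respectively.
\end{theorem}

We need two known lemmas. For a unit vector $u$, let $w_K(u)$ be the
$(d-1)$-dimensional volume of the orthogonal projection of $K$ onto $u^\perp$, and
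let
\begin{equation}\label{eq:Lambda}
\Lambda(K)=\binom{2d}{d}^{-1}d^{\,d-1}\int_{\mathbb S^{d-1}}w_K(u)^{-d}\diff u .
\end{equation}
This is $d^d/\binom{2d}{d}$ times the volume of the polar projection body of $K$.
If $d=2$ and $K=-K$, then $\Lambda(K)=|K^\circ|/6$, where $K^\circ$ is the polar
body. Of the first lemma, we only use the cases of equality.

\begin{lemma}[\citealp{Zh91,Pe71,Ma39,Re86}]\label{lem:eq}
We have $1\le\Lambda(K)\le\Lambda(B)$, with equality on the left exactly for
simplices and on the right exactly for ellipsoids. If $d=2$ and $K$ is centrally
symmetric, then $\Lambda(K)\ge4/3$, with equality exactly for parallelograms.
\end{lemma}

\begin{lemma}[\citealp{Sc92,AJV13}]\label{lem:mon}
We have $V_S(a)=\binom{2d}{d}(1-a^{1/d})^d$. The ratio $V_K(a)/V_S(a)$ is
non-decreasing on $(0,1)$ and converges to $\Lambda(K)$ as $a\uparrow1$.
\end{lemma}

\begin{proof}
We recall the argument. By the Brunn--Minkowski inequality, $\psi=1-g_K^{1/d}$ is
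convex on $K-K$, and $\psi(0)=0$. With $\varepsilon=1-a^{1/d}$, we have
$V_K(a)=\varepsilon^d|D_\varepsilon|$, where
$D_\varepsilon=\{t:\psi(\varepsilon t)/\varepsilon<1\}$. By convexity, these sets
increase as $\varepsilon\downarrow0$. Integrating over the chords of $K$ parallel
to $u$ shows that $\{1-g_K(su)\}/s\to w_K(u)$ as $s\downarrow0$. Hence the union
of the $D_\varepsilon$ is $\{su: u\in\mathbb S^{d-1},\,0\le s<d/w_K(u)\}$, which
has volume $\binom{2d}{d}\Lambda(K)$.

Let $\ell_0,\dots,\ell_d$ be the linear parts of the barycentric coordinates of
$S$. If $S\cap(S+t)$ is non-empty, it is homothetic to $S$ with ratio
$1-\sum_i\ell_i(t)_+$. For $K=S$, the set $D_\varepsilon$ therefore does not depend
on $\varepsilon$, and $\int_0^1V_S=1$ shows that its volume is $\binom{2d}{d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:geo}]
(a) The function $V_K-V_S$ integrates to zero. By Lemma~\ref{lem:mon}, it changes
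sign at most once, and then from negative to positive. Its integral over $(a,1)$
is thus non-negative, which is the lower bound. For the upper bound, let
$A=\{g_K>a\}$ and let $A'$ be the centred ball of the same volume. Since
$\int_Ag_K=\iint\ind_K(x)\ind_A(x-y)\ind_K(y)\diff x\diff y$, Riesz's
rearrangement inequality \citep[Theorem~3.7]{LL01} gives
$\int_Ag_K\le\int_{A'}g_B$. Hence
\[
H_K(a)=\int_A(g_K-a)\le\int_{A'}(g_B-a)\le H_B(a).
\]

(b) We may assume that $K=-K$. For $x\in\R^2$, define the lens
\[
L(x)=(K-x)\cap(K+x)=\{z: z+x\in K,\ z-x\in K\}
\]
and its area $q(x)=|L(x)|=g_K(2x)$. Each lens is a convex subset of $K$ that is
symmetric about the origin, and $q$ is continuous and even. The symmetry of $K$
gives
\begin{equation}\label{eq:dual}
z\in L(x)\iff x\in L(z),\qquad z\in\inter L(x)\iff x\in\inter L(z).
\end{equation}
Let $X,Y$ be independent and uniform on $K$, and put
\[
Q=q(X),\qquad \eta(a)=\E(Q-a)_+=H_K(a)/4 .
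\]
We will obtain a differential inequality for $\eta$ by counting, in two ways, the
points $z\in\partial L(X)\cap\partial L(Y)$ with $q(z)\ge a$.

Let $\gamma$ be a periodic arc length parametrization of $\partial K$. The
parameters $s,t$ below range over one period, and
$J(s,t)=|\det(\gamma'(s),\gamma'(t))|$, which is defined almost everywhere. We use
the area formula \citep[Section~3.3]{EG92}: for Lipschitz $\Psi:\R^k\to\R^k$ and
Borel $\varphi\ge0$,
\[
\int\varphi(p)\,|\det D\Psi(p)|\diff p=\int\sum_{p:\,\Psi(p)=y}\varphi(p)\diff y.
\]

\emph{Step 1: the corners of a lens.}
Call $z\in\inter K\setminus\{0\}$ regular if it is not parallel to any segment in
$\partial K$. Such segments have at most countably many directions, so almost
every $z\in K$ is regular. For regular $z$, the points $w$ with
$w\pm z\in\partial K$ are the midpoints of the chords of $K$ that are parallel to
$z$ and have length $2\|z\|$. The length of a chord parallel to $z$ is an even,
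concave and continuous function of its signed distance from the origin. It
vanishes at both ends of its domain and exceeds $2\|z\|$ at the centre. There are
hence exactly two such chords, and we may write
\[
\partial(K-z)\cap\partial(K+z)=\{z^*,-z^*\}\subset\partial L(z).
\]
The choice of sign is irrelevant, since $q$ is even. We claim that
\begin{equation}\label{eq:star}
q(X^*)\text{ has the same distribution as }Q.
\end{equation}
Indeed, the map $(s,t)\mapsto\{\gamma(s)+\gamma(t)\}/2$ takes values in $K$ and
has Jacobian $J/4$. A regular $z$ has exactly two preimages, and at these
$\{\gamma(s)-\gamma(t)\}/2=\pm z^*$. For Borel $\varphi\ge0$, the area formula
yields
\begin{align*}
8\,\E\varphi(Q)
&=\iint\varphi\Big(q\Big(\frac{\gamma(s)+\gamma(t)}2\Big)\Big)J(s,t)\diff s\diff t,\\
8\,\E\varphi(q(X^*))
&=\iint\varphi\Big(q\Big(\frac{\gamma(s)-\gamma(t)}2\Big)\Big)J(s,t)\diff s\diff t.
\end{align*}
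Shifting $t$ by half a period replaces $\gamma(t)$ by $-\gamma(t)$ and leaves $J$
unchanged. The two integrals therefore agree, which proves \eqref{eq:star}.

\emph{Step 2: the expected number of crossings.}
Let $n_a(x,y)$ be the number of points $z$ such that
\[
q(z)\ge a,\qquad x,y\in L(z),\qquad x+z\in\partial K,\qquad y+z\in\partial K,
\]
and let $N_a(x,y)$ be the sum of the four numbers $n_a(\pm x,\pm y)$. Then $N_a$
is symmetric in its arguments. By \eqref{eq:dual}, it is at least the number of
$z\in\partial L(x)\cap\partial L(y)$ with $q(z)\ge a$.

The function $n_a$ vanishes outside $K\times K$, and the map
$(s,t,z)\mapsto(\gamma(s)-z,\gamma(t)-z)$ has Jacobian $J(s,t)$. With
$A(z)=\{s:\gamma(s)-z\in L(z)\}$, the area formula gives
\begin{equation}\label{eq:na}
\E\, n_a(X,Y)=\int_{\{q\ge a\}}\iint_{A(z)^2}J(s,t)\diff s\diff t\diff z.
\end{equation}
To evaluate the inner integral, consider any planar convex body $L=-L$ with support
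function $h_L$, unit tangent $\tau$ and outer unit normal $\nu$. For fixed $p$, the
integral of $|\det(\tau(p),\tau(p'))|$ over $p'\in\partial L$ is twice the width of
$L$ in direction $\nu(p)$, that is, $4h_L(\nu(p))$. Hence, with respect to arc
length,
\[
\int_{\partial L}\int_{\partial L}|\det(\tau(p),\tau(p'))|\diff p'\diff p
=4\int_{\partial L}h_L(\nu(p))\diff p=8|L|.
\]
For regular $z$, the boundary of $L(z)$ is the union of
$\{\gamma(s)-z:s\in A(z)\}$ and its negative, and these two sets meet only in
$\pm z^*$. The inner integral in \eqref{eq:na} is thus one quarter of $8q(z)$.
Since each of the pairs $(\pm X,\pm Y)$ is distributed like $(X,Y)$, we obtain
\begin{equation}\label{eq:count}
\E N_a(X,Y)=8\,\E\big[Q\,\ind\{Q\ge a\}\big].
\end{equation}

\emph{Step 3: crossings that must occur.}
Fix a unit vector $e$, and let $\rho(x)=\max\{\lambda\ge0:\lambda e\in L(x)\}$ for
$x\in K$. By \eqref{eq:dual}, we have $\Prob(\rho(X)\ge\lambda)=q(\lambda e)$ for
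$\lambda\ge0$. As this survival function is continuous, $U=q(\rho(X)e)$ is uniform
on $[0,1]$.

Fix a regular $x$, put $z_0=\rho(x)e\in\partial L(x)$ and $b=a\vee q(x^*)$, and
suppose that $q(z_0)>b$. Starting at $z_0$, follow $\partial L(x)$ in each of the
two directions until $q$ first takes the value $b$. Denote the end points by
$z_1,z_2$, and the open arcs traversed by $\Gamma_1,\Gamma_2$. Since
$q(\pm x^*)\le b$, both arcs lie in the same component of
$\partial L(x)\setminus\{\pm x^*\}$. Reflection in the origin exchanges the two
components. The four arcs $\pm\Gamma_1,\pm\Gamma_2$ are therefore pairwise
disjoint, and $q>a$ on each of them.

For $i=1,2$, the set $E_i=\inter L(z_0)\setminus L(z_i)$ has area at least
$q(z_0)-b$. If $y\in E_i$, then $z_0\in\inter L(y)$ and $z_i\notin L(y)$ by
\eqref{eq:dual}. Consequently $\rho(y)>\rho(x)$, and $\partial L(y)$ meets
$\Gamma_i$ and, by symmetry, $-\Gamma_i$. It follows that
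\[
N_a(x,y)\,\ind\{\rho(y)>\rho(x)\}\ge2\,\ind_{E_1}(y)+2\,\ind_{E_2}(y).
\]
The integral of the left-hand side over $y\in K$ is hence at least
$4(q(z_0)-b)_+$, a bound that also holds if $q(z_0)\le b$. We now integrate over
$x$, use the symmetry of $N_a$, and write $a\vee q(X^*)=a+(q(X^*)-a)_+$. In view of
\eqref{eq:star}, this gives
\begin{align}
\E N_a(X,Y)&\ge8\,\E\big(U-\{a\vee q(X^*)\}\big)_+ \notag\\
&\ge8\,\E(U-a)_+-8\,\E(q(X^*)-a)_+
=4(1-a)^2-8\eta(a). \label{eq:lower}
\end{align}

\emph{Step 4: integration.}
The function $\eta$ is Lipschitz, with $\eta(1)=0$ and $\eta'(a)=-\Prob(Q\ge a)$
for almost every $a$. For such $a$, we have
$\E[Q\ind\{Q\ge a\}]=\eta(a)-a\eta'(a)$, so that \eqref{eq:count} and
\eqref{eq:lower} imply
\[
-\frac{\mathrm d}{\mathrm da}\,\frac{\eta(a)}{a^2}
=\frac{2\eta(a)-a\eta'(a)}{a^3}\ge\frac{(1-a)^2}{2a^3}.
\]
Therefore, for every $a\in(0,1)$,
\[
H_K(a)=4\eta(a)\ge2a^2\int_a^1\frac{(1-b)^2}{b^3}\diff b=1-4a+3a^2-2a^2\log a .
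\]
For the square $W=[0,1]^2$, we have $g_W(t)=(1-|t_1|)_+(1-|t_2|)_+$ and
$V_W(a)=4(1-a+a\log a)$. Integration shows that the right-hand side above is
$H_W(a)$, which proves (b).

It remains to treat equality. If $H_K=H_{K'}$ on $(0,1)$, where $K'$ is $S$, $B$
or $W$, then $V_K=V_{K'}$ almost everywhere. Lemma~\ref{lem:mon} gives
$\Lambda(K)=\Lambda(K')$, and Lemma~\ref{lem:eq} identifies $K$. The converse
follows from affine invariance.
\end{proof}

Letting $a\uparrow1$ in part (b) gives $\Lambda(K)\ge\Lambda(W)$, which is Mahler's
inequality $|K||K^\circ|\ge8$. More generally, piecewise linear approximation turns
part (b) into $\int\Phi(g_K)\ge\int\Phi(g_W)$ for every continuous convex $\Phi$ on
$[0,1]$ with $\Phi(0)=0$. For instance, $\int g_K^p\ge4/(p+1)^2$ for all $p\ge1$,
and the sum of two independent uniform points of $K$ has differential entropy at
most one. We do not know whether part (b) holds for cubes in dimension $d\ge3$.

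\section{An application to sliding block maxima}
\label{sec:stat}

We first justify formula \eqref{eq:var} in a simple model that allows for clusters
of extremes. Let $(\xi_i)_{i\in\Z^d}$ be strictly stationary and $m$-dependent,
that is, subfamilies indexed by two sets at sup-distance greater than $m$ are
independent. For constants $a_r>0$ and $b_r\in\R$ and bounded $A\subset\R^d$, write
\[
Z_r(A)=\frac{\max_{i\in A\cap\Z^d}\xi_i-b_r}{a_r}.
\]
Assume that $Z_r([0,r]^d)$ converges weakly to a generalized extreme value
distribution $G$ as $r\to\infty$. The sliding blocks estimator of $\int h\diff G$
is
\[
T_n=\frac1{n^d}\sum_{i\in\{1,\dots,n\}^d}h\big(Z_r(i+rK)\big).
\]
It uses the data in a cube of side $n+O(r)$. The next result follows from the usual
blocking argument.

\begin{proposition}\label{prop:clt}
Let $h$ be bounded, Borel measurable and almost everywhere continuous, and let
$r=r_n\to\infty$ with $r=o(n)$. Then $\E T_n\to\int h\diff G$, and
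$(n/r)^{d/2}(T_n-\E T_n)$ converges weakly to $\mathcal N(0,\sigma_K^2(h))$.
\end{proposition}

\begin{proof}
Fix $x$ with $0<G(x)<1$ and put $u_r=a_rx+b_r$. The cube $[0,r]^d$ contains at
least $\{r/(m+1)\}^d$ sites carrying independent variables, so $G(x)>0$ forces
$\Prob(\xi_0>u_r)=O(r^{-d})$. Any set of $o(r^d)$ sites may hence be discarded.

Take a regular grid of lattice cubes of side $\ell=\lfloor\sqrt r\rfloor$,
separated by gaps of $m$ sites. Their maxima are independent, and each exceeds
$u_r$ with the same probability $p_r(x)$. If $A$ is bounded and Jordan measurable,
then $rA\cap\Z^d$ consists of $(|A|+o(1))(r/\ell)^d$ of these cubes and $o(r^d)$
further sites. The choice $A=[0,1]^d$ shows that $(r/\ell)^dp_r(x)\to-\log G(x)$.
Now take for $A$ the three disjoint sets $K\setminus(K+t)$, $(K+t)\setminus K$ and
$K\cap(K+t)$. With $\theta=g_K(t)$, we obtain, whenever $j_r/r\to t$ and
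$0<G(y)<1$,
\[
\Prob\big(Z_r(rK)\le x,\ Z_r(j_r+rK)\le y\big)
\to G(x)^{1-\theta}G(y)^{1-\theta}G(x\wedge y)^\theta=C_\theta(G(x),G(y)).
\]
This proves the statement on $\E T_n$. It also shows that
$\kappa_r(j)=\Cov\{h(Z_r(rK)),h(Z_r(j+rK))\}$ satisfies
$\kappa_r(\lfloor rt\rfloor)\to c_h(g_K(t))$. These covariances are bounded and
vanish for $\|j\|_\infty>Cr$, with a suitable constant $C$. By dominated
convergence,
\[
(n/r)^d\Var(T_n)=r^{-d}\sum_{j\in\Z^d}\kappa_r(j)\prod_{l=1}^d(1-|j_l|/n)_+
\to\sigma_K^2(h).
\]
Finally, group the summands of $T_n$ into cubes whose side is a large multiple of
$r$. The normalized statistic becomes a sum of $M\asymp(n/r)^d$ centred variables,
each bounded by $O(M^{-1/2})$, whose dependency graph has degree less than $3^d$.
Its cumulant of order $k\ge3$ is therefore $O(M^{1-k/2})$ \citep{Ja88}, and
asymptotic normality follows.
\end{proof}

The variances themselves can be compared for all $h$ in the set $\mathcal H$ of
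functions with $\int h^2\diff G<\infty$ that are not $G$-almost surely constant.

\begin{theorem}\label{theo:stat}
Let $K\subset\R^d$ be a convex body of volume one.
\begin{enumerate}
\item[(a)] For every $h\in\mathcal H$,
\[
\sigma_S^2(h)\le\sigma_K^2(h)\le\sigma_B^2(h)<\sigma^2_\dbl(h).
\]
The first inequality is an equality if and only if $K$ is a simplex, and the
second if and only if $K$ is an ellipsoid.
\item[(b)] If $d=2$ and $K$ is centrally symmetric, then
$\sigma_W^2(h)\le\sigma_K^2(h)$ for every $h\in\mathcal H$, with equality if and
only if $K$ is a parallelogram.
\item[(c)] With $\Lambda$ from \eqref{eq:Lambda}, we have
$\sup_{h\in\mathcal H}\sigma_K^2(h)/\sigma_S^2(h)=\Lambda(K)$.
\end{enumerate}
\end{theorem}

The proof requires the whole function $c_h$ rather than a linear bound for it. The
following lemma is a form of the continuous diagonal expansion of \eqref{eq:mo}
studied by \citet{Cu15}. The transformation $f\mapsto\tilde f$ is that of
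\citet{EJ90}, with time reversed.

\begin{lemma}\label{lem:cov}
For $f\in L^2(0,1)$, let $\tilde f(u)=f(u)-u^{-1}\int_0^uf(v)\diff v$. If
$(U_1,U_2)\sim C_\theta$ with $\theta\in[0,1]$, then
\[
\Cov\big(f_1(U_1),f_2(U_2)\big)
=\theta\int_0^1u^{1-\theta}\tilde f_1(u)\tilde f_2(u)\diff u
\qquad(f_1,f_2\in L^2(0,1)).
\]
\end{lemma}

\begin{proof}
Both sides are symmetric bounded bilinear forms, the right-hand side by Hardy's
inequality. It thus suffices to consider $f_j=\ind_{(0,p_j]}$ with
$0<p_1\le p_2\le1$. Then $\tilde f_j(u)=-(p_j/u)\ind\{u>p_j\}$, and both sides equal
$p_1p_2(p_2^{-\theta}-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:stat}]
Apply Lemma~\ref{lem:cov} to $f=h\circ G^{-1}$ and expand $u^{-\theta}$ in powers
of $\theta$. This gives
\[
c_h(\theta)=\sum_{k\ge1}v_k\theta^k,\qquad
v_k=\int_0^1\frac{u(-\log u)^{k-1}}{(k-1)!}\,\tilde f(u)^2\diff u .
\]
Since $\int\tilde f^2=c_h(1)>0$, all $v_k$ are positive. In particular,
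$c_h(\theta)<\theta c_h(1)$ on $(0,1)$, whence $\sigma_K^2(h)<\sigma^2_\dbl(h)$ for
every $K$. Next, write
\[
c_h(\theta)=\int_0^1c_h'(a)\ind\{\theta>a\}\diff a
=v_1\theta+\int_0^1c_h''(a)(\theta-a)_+\diff a .
\]
Inserting $\theta=g_K(t)$ and integrating over $t$, we find that
\begin{equation}\label{eq:rep}
\sigma_K^2(h)=\int_0^1c_h'(a)V_K(a)\diff a=v_1+\int_0^1c_h''(a)H_K(a)\diff a .
\end{equation}
Here $c_h''>0$ and $H_K$ is continuous. Parts (a) and (b), including the cases of
equality, therefore follow from Theorem~\ref{theo:geo}.

By \eqref{eq:rep}, the ratio $\sigma_K^2(h)/\sigma_S^2(h)$ is the mean of $V_K/V_S$
under the probability measure proportional to $c_h'(a)V_S(a)\diff a$. By
Lemma~\ref{lem:mon}, it is at most $\Lambda(K)$. For $h=\ind\{G\le p\}$, we have
$c_h(a)=p^{2-a}-p^2$, so the measure is proportional to $p^{-a}V_S(a)\diff a$. As
$p\downarrow0$, it concentrates at $a=1$, and the ratio tends to $\Lambda(K)$. This
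proves (c).
\end{proof}

In the plane, the factor $\Lambda(K)$ is $4/3$ for the square, $3/2$ for the
regular hexagon and $\pi^2/6$ for the disc. For the cube in $\R^d$, it is
$(2d)^dd!/(2d)!$, which equals $9/5$ for $d=3$ and grows like $(e/2)^d/\sqrt2$.
These values are approached by functions that concentrate on the lower tail of
$G$, and the gain can be much smaller for other functions. For $h=-\log G$ and
$d=2$, we have $v_k=2^{-k}$, $\sigma^2_\dbl(h)=1$ and
\[
\sigma_W^2(h)=\sum_{k\ge1}\frac{4\cdot2^{-k}}{(k+1)^2}\approx0.658,\qquad
\sigma_S^2(h)=\sum_{k\ge1}\frac{6\cdot2^{-k}}{(k+1)(2k+1)}\approx0.640 .
\]
The theorem concerns the variance only. The bias may depend on the shape as well,
through clusters that are cut by the boundary of a block.

Two extensions are immediate. First, applying the theorem to linear combinations of
the components of a vector-valued $h$ orders the asymptotic covariance matrices in
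the Loewner sense. The same shapes are thus optimal for any estimator that is
asymptotically linear in such averages. Second, for space-time blocks, we have
\[
\sigma^2_{K\times[0,1]}(h)=\sum_{k\ge1}\frac{2v_k}{k+1}\int g_K(t)^k\diff t .
\]
By Theorem~\ref{theo:geo}, the best convex planar base $K$ is again a triangle,
and the best centrally symmetric one is a parallelogram.

\end{document}
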